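\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\rms}{\mathrm{rms}}

\title{A Gain-Phase Relation for Sectorial Minimum-Phase\\ MIMO Systems and Its Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we extend Bode's gain-phase relation to $m\times m$ real rational systems that are stable, stably invertible, and sectorial at every frequency. The gains are the singular values, and the phases are those of Chen, Wang, Khong and Qiu. Suppose that the phases at each frequency spread over less than $\delta\le\pi$. We show that, after a bounded correction of the log-gains, the vector of their Bode integrals is majorized by the vector of phases. The correction is at most $\sqrt2\,\delta$ in root mean square over the $m$ gains, and at most $(2\delta/\pi)\log(5m)$ in each gain. Both bounds are optimal up to absolute constant factors. Conversely, continuous curves that satisfy the majorization, the spread bound, and the symmetry of a real system are realized in this class. The phases are matched to any accuracy, and the gains within tolerances smaller than those above. For asymptotic Bode plots with spread below $\pi$ the criterion is exact: the gain slopes, converted at $90^\circ$ per $20$ dB/decade, must be majorized by the phases.
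\end{abstract}

\section{Introduction}

The two halves of the Bode plot of a single-input single-output (SISO) system cannot be shaped separately. If the system is minimum phase, its phase is a weighted average of the slope of its gain \cite{Bode}. This relation tells a designer which plots exist. It is the reason why fast roll-off costs phase margin, and classical loop shaping depends on it.

For multi-input multi-output (MIMO) systems, a comparable relation has been sought since singular values were adopted as gains. Doyle and Stein \cite{DS} approached the question through the eigenvalues. Freudenberg and Looze \cite{FL} and Chen \cite{JChen} derived integral relations for singular values. These contain further terms, involving singular vectors or the behavior of the system inside the right half plane, which cannot be read from gain and phase curves. Boyd and Desoer \cite{BD} obtained gain inequalities from subharmonicity, and Anderson and Green \cite{AG} studied gain and phase errors of rational functions.

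Chen, Wang, Khong and Qiu \cite{CWKQ}, building on \cite{WCKQ}, supplied the missing half of the plot. They assigned $m$ phase curves to every $m\times m$ system with sectorial frequency response, and showed that these curves certify feedback stability. Later work combines the gains and the phases in stability tests \cite{ZCQ,Ringh,Phantom}. Such tests start from a given system. For design one needs to know which collections of $m$ gain curves and $m$ phase curves come from a system at all. The SISO relation, applied to the determinant, links the sum of the phases to the sum of the log-gains. We are not aware of an earlier relation that constrains all the individual curves, for general $m$, and has a converse.

The main difficulty is that singular values are not moduli of analytic functions. Eigenvalues are locally analytic, but they branch in the right half plane, and sorting them by modulus destroys analyticity. We replace sorting by a holomorphic map that sorts the moduli approximately and respects majorization of the arguments exactly.

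The purpose of this paper is to establish the resulting relation
\[
\B u\prec\phi,\qquad u=\log\sigma+\text{a bounded correction},
\]
for stable, stably invertible, frequency-wise sectorial systems. Here $\B$ is Bode's integral, applied to each entry, and $\prec$ is majorization. If the phase spread stays below $\delta$, the correction is at most $\sqrt2\,\delta$ in root mean square, whatever the size, order and conditioning of the system. In each entry it is $O(\delta\log m)$ (Theorem~\ref{thm:main}). Neither order of magnitude can be improved (Theorem~\ref{thm:sharp}). The relation is also sufficient, within tolerances of the same orders (Theorem~\ref{thm:converse}). Thus the attainable Bode plots are described by linear inequalities, up to a bounded gain error. For asymptotic plots the error disappears, and we obtain a necessary and sufficient slope rule (Theorem~\ref{thm:slope}).

Section~2 develops three facts about matrices. Section~3 introduces the systems and Bode's integral. The gain-phase theorem and the optimality of its tolerances are in Section~4, and the converse is in Section~5. Section~6 interprets the phases in terms of slopes, and Section~7 concludes. Throughout, $m\ge2$ and logarithms are natural.

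\section{Gains and Phases of a Complex Matrix}

We write $\re C=(C+C^*)/2$ and $\im C=(C-C^*)/(2j)$. Scalar functions act on vectors entrywise. A vector in $\R^m$ is \emph{ordered} if its entries are nonincreasing, and $x^\downarrow$ is the ordered rearrangement of $x$. We use the norms
\[
\|x\|_\infty=\max_k|x_k|,\qquad \|x\|_\rms=\Big(\frac1m\sum_kx_k^2\Big)^{1/2}.
\]
For ordered $y$, the majorization $x\prec y$ means that
\begin{equation}\label{eq:maj}
\sum_{k\in K}x_k\le y_1+\dots+y_{|K|}\quad\text{for all }K\subset\{1,\dots,m\},
\end{equation}
with equality when $|K|=m$. Equivalently, the sums of $x$ and $y$ agree and $\sum_k(x_k-\tau)_+\le\sum_k(y_k-\tau)_+$ for all real $\tau$ \cite{MOA}. Since \eqref{eq:maj} is linear in $(x,y)$, majorizations with ordered right sides can be averaged.

The gains of $C\in\C^{m\times m}$ are its ordered singular values $\sigma(C)$. The matrix is \emph{sectorial} if its numerical range $W(C)=\{x^*Cx:x^*x=1\}$ omits the origin. This holds exactly when
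\[
C=T^*\diag(e^{j\phi_1},\dots,e^{j\phi_m})T
\]
with $T$ nonsingular, $\phi$ ordered, and $\phi_1-\phi_m<\pi$. The entries of $\phi=\phi(C)$ are the \emph{phases} of $C$, and $\phi_1-\phi_m$ is their \emph{spread}. The phases are unique up to a common multiple of $2\pi$. They are invariant under congruence and locally continuous in $C$, and $\phi_1,\phi_m$ are the extreme arguments in $W(C)$. We need two further properties \cite[Lemmas 2.3 and 4.1]{WCKQ}, the first of which goes back to \cite{HS}.
\begin{enumerate}
\item[(P1)] The arguments of the eigenvalues, taken in $[\phi_m,\phi_1]$, satisfy $\angle\lambda(C)\prec\phi(C)$.
\item[(P2)] A principal submatrix of size $m-1$ is sectorial, and its phases $\psi$ interlace those of $C$, i.e., $\phi_k\ge\psi_k\ge\phi_{k+1}$.
\end{enumerate}

\subsection{Gains and eigenvalue moduli}

The phase spread controls the gap between singular values and eigenvalue moduli. The next lemma is a multiplicative version of Kahan's theorem on nearly Hermitian matrices \cite{Kahan}. Its proof uses a case of Kato's mapping theorem \cite{Kato} and a known averaging formula for triangular truncation \cite{Mathias}, both of which we verify. When $W(C)$ is only known to lie in a half plane, the sharp ratio of norm to spectral radius follows from \cite[Theorem 6.3]{DaS}.

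\begin{lemma}\label{lem:gap}
Let $C$ be sectorial with spread less than $\delta\le\pi$, and number its eigenvalues by nonincreasing modulus. Then
\[
\big\|\log\sigma(C)-\log|\lambda(C)|\big\|_\rms\le\frac\delta2,\qquad
\big\|\log\sigma(C)-\log|\lambda(C)|\big\|_\infty\le\frac\delta\pi\log(4m).
\]
\end{lemma}

\begin{proof}
After a rotation and a unitary similarity, $C$ has phases in $(-\delta/2,\delta/2)$ and is upper triangular with diagonal $\lambda(C)$. Write its principal logarithm as $X=\Lambda+N$, where $N$ is strictly upper triangular and $\Lambda=\diag(x_k+jy_k)$. The vector $x=\log|\lambda(C)|$ is ordered.

The matrix $A=e^{j\delta/2}C$ has $\im A>0$. From $\log A=\int_0^\infty[(1+t)^{-1}I-(A+tI)^{-1}]\,dt$ we get
\[
\im X+\frac\delta2I=\int_0^\infty(A+tI)^{-1}(\im A)(A+tI)^{-*}\,dt\ge0.
\]
The same argument for $C^*$ gives $\|\im X\|\le\delta/2$.

Next we estimate $\re N$, whose entries are $(\re N)_{ik}=j\sgn(k-i)(\im X)_{ik}$. In the Frobenius norm,
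\begin{equation}\label{eq:frob}
\|\re N\|_F\le\|\im X\|_F\le\sqrt m\,\delta/2.
\end{equation}
For the spectral norm, put $t_p=(2p-1)\pi/m$ for $p=1,\dots,m$. These nodes are symmetric under $t\mapsto2\pi-t$, and $\cot(t/2)\sin nt=1+2\sum_{i=1}^{n-1}\cos it+\cos nt$ for $n\ge1$. Hence $\frac1m\sum_p\cot(t_p/2)e^{jnt_p}=j\sgn n$ for $|n|<m$. With $U_p=\diag(e^{jt_p},\dots,e^{jmt_p})$, this gives
\[
\re N=\frac1m\sum_{p=1}^m\cot(t_p/2)\,U_p^*(\im X)U_p.
\]
Using $\cot t\le1/t$ on $(0,\pi/2]$ and $\frac2{2p-1}\le\log\frac p{p-1}$ for $p\ge2$, we obtain
\begin{equation}\label{eq:spec}
\|\re N\|\le\frac\delta\pi\sum_{p\le m/2}\frac2{2p-1}\le\frac\delta\pi\Big(2+\log\frac m2\Big)\le\frac\delta\pi\log(4m).
\end{equation}

It remains to pass from $\re N$ to $C$. Let $|\cdot|_*$ be either of our two vector norms. For nonsingular $P,Q$, the Gel'fand--Naimark theorem \cite[Section III.4]{Bhatia} states that $\log\sigma(PQ)-\log\sigma(Q)\prec\log\sigma(P)$. Consequently,
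\begin{equation}\label{eq:GN}
|\log\sigma(PQ)-\log\sigma(Q)|_*\le|\log\sigma(P)|_*,
\end{equation}
and the same holds with $QP$ in place of $PQ$.

The matrix $M(t)=e^{-t\Lambda}e^{tX}$ satisfies $M'=N(t)M$, where $N(t)=e^{-t\Lambda}Ne^{t\Lambda}$. Because $x$ is ordered, $\re N(t)$ is the entrywise product of $\re N$ and the matrix
\[
\big[e^{-t|x_i-x_k|}e^{-jt(y_i-y_k)}\big]_{i,k}.
\]
For $t\ge0$ this matrix is positive semidefinite with unit diagonal. Entrywise multiplication by it therefore increases neither the spectral norm nor the Frobenius norm. Now $\log\sigma(I+hN(t)+O(h^2))=h\lambda(\re N(t))^\downarrow+O(h^2)$ as $h\downarrow0$. Applying \eqref{eq:GN} over small time steps yields
\[
|\log\sigma(M(1))|_*\le\int_0^1|\lambda(\re N(t))|_*\,dt\le|\lambda(\re N)|_*.
\]
Since $C=e^\Lambda M(1)$, another use of \eqref{eq:GN} gives $|\log\sigma(C)-x|_*\le|\lambda(\re N)|_*$. The claim follows from \eqref{eq:frob} and \eqref{eq:spec}.
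\end{proof}

\subsection{Analytic sorting}

Let $\C_+$ be the open right half plane. The following lemma is the main tool of the paper.

\begin{lemma}[Analytic sorting]\label{lem:sort}
There is a holomorphic map $S:\C_+^m\to\C^m$, invariant under permutations of its arguments and satisfying $S(\bar\lambda)=\overline{S(\lambda)}$, such that
\begin{enumerate}
\item[1)] $\sum_kS_k(\lambda)=\sum_k\log\lambda_k$;
\item[2)] $\im S(\lambda)\prec(\angle\lambda)^\downarrow$;
\item[3)] $\Delta=\re S(\lambda)-(\log|\lambda|)^\downarrow$ satisfies $\|\Delta\|_\rms\le2.8$ and $\|\Delta\|_\infty\le\log(2em)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $|\lambda_1|\ge\dots\ge|\lambda_m|$. For $0<\nu<m$, consider the equation
\begin{equation}\label{eq:w}
\sum_{i=1}^m\frac w{\lambda_i+w}=m-\nu.
\end{equation}
Neither $0$ nor $\infty$ is a root. For any other root with $\re w\ge0$, dividing by $w$ and taking real parts gives
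\begin{equation}\label{eq:realpart}
\sum_i\frac{\re\lambda_i+\re w}{|\lambda_i+w|^2}=(m-\nu)\frac{\re w}{|w|^2}.
\end{equation}
So there is no root on the extended imaginary axis. The poles in \eqref{eq:w} lie in the open left half plane. By the argument principle, the number of roots in $\C_+$ is constant on the connected set $\C_+^m\times(0,m)$. At $\lambda=(1,\dots,1)$ this number is one. Thus there is a unique root $w(\nu)\in\C_+$, and it is simple. It is smooth in $\nu$, and holomorphic and symmetric in $\lambda$. Conjugating $\lambda$ conjugates $w$. Replacing $(\lambda,\nu)$ by $(1/\lambda,m-\nu)$ replaces $w$ by $1/w$, a symmetry that we call inversion. Define
\begin{equation}\label{eq:S}
S_k(\lambda)=\int_{k-1}^k\log w(\nu)\,d\nu.
\end{equation}

First we prove 3), along with convergence of these integrals. Put $b_i=w/(\lambda_i+w)$. By \eqref{eq:w} and \eqref{eq:realpart},
\begin{equation}\label{eq:b}
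\sum_i|b_i|^2<m-\nu=\sum_ib_i.
\end{equation}
Since $|b_i|^2\ge(1+|\lambda_i/w|)^{-2}\ge1-\min\{1,2|\lambda_i/w|\}$, it follows that
\begin{equation}\label{eq:tail}
\nu\le\sum_i\min\Big\{1,\frac{2|\lambda_i|}{|w(\nu)|}\Big\}.
\end{equation}
For $k-1<\nu<k$, the right side is at most $k-1+2m|\lambda_k/w|$. This and inversion give
\begin{equation}\label{eq:wbound}
\frac{k-\nu}{2m}\le\frac{|w(\nu)|}{|\lambda_k|}\le\frac{2m}{\nu-k+1}.
\end{equation}
Taking logarithms and integrating, we obtain $|\Delta_k|\le\log(2m)+1$.

For the other bound, let $x(\nu)=\log|\lambda_k|$ on $(k-1,k]$. Let $\xi$ be drawn uniformly from the $m$ numbers $\log|\lambda_i|$, and let $Y$ be independent of $\xi$ with $\Pr(Y>t)=\min\{1,2e^{-t}\}$. Define $q(\nu)$ by $\Pr(\xi+Y>q(\nu))=\nu/m$. Then \eqref{eq:tail} says that $\log|w|\le q$. Under normalized Lebesgue measure on $(0,m)$, the nonincreasing functions $q$ and $x$ have the distributions of $\xi+Y$ and $\xi$. By the Hardy--Littlewood rearrangement inequality,
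\[
\frac1m\int_0^m(\log|w|-x)_+^2\,d\nu\le\frac1m\int_0^m(q-x)^2\,d\nu\le\mathbb EY^2=1+(1+\log2)^2<3.9.
\]
Inversion gives the same bound for the negative part. Jensen's inequality now yields $\|\Delta\|_\rms^2<7.8<2.8^2$.

Next we prove 1) and holomorphy. Put
\[
\Theta(\nu)=\sum_i\log(\lambda_i+w(\nu))-(m-\nu)\log w(\nu).
\]
By \eqref{eq:w}, $\Theta'=\log w$. Equation \eqref{eq:w} can also be written as $\sum_i\lambda_i/(\lambda_i+w)=\nu$. The left side has no finite zero with $\re w\ge0$: it equals $m$ at the origin, and $w^{-1}\sum_i(w^{-1}+\lambda_i^{-1})^{-1}$ elsewhere. Hence $w\to\infty$ as $\nu\to0$, and by inversion $w\to0$ as $\nu\to m$. Together with \eqref{eq:wbound}, this shows that $\Theta$ extends continuously with $\Theta(0)=0$ and $\Theta(m)=\sum_i\log\lambda_i$. Thus $S_k=\Theta(k)-\Theta(k-1)$ is holomorphic in $\lambda$, and 1) holds.

Finally we prove 2). Differentiating \eqref{eq:w} gives $(w'/w)\sum_i(b_i-b_i^2)=-1$. The sum has positive real part by \eqref{eq:b}. So $|w(\nu)|$ decreases strictly from $\infty$ to $0$.

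Fix $\tau\in(-\pi/2,\pi/2)$, and put $a_i(r)=\angle(\lambda_i+re^{j\tau})-\tau$. This is a monotone function on $[0,\infty]$, with $a_i(0)=\angle\lambda_i-\tau$ and $a_i(\infty)=0$. Let $(\nu_1,\nu_2)$ be a component of the open set $\{\nu:\angle w(\nu)>\tau\}$. At each of its end points, either $\angle w=\tau$ or $\nu\in\{0,m\}$. In all these cases $\im\Theta(\nu)-\tau\nu=\sum_ia_i(|w(\nu)|)$. Therefore
\[
\int_{\nu_1}^{\nu_2}(\angle w-\tau)\,d\nu=\sum_i\big[a_i(|w(\nu_2)|)-a_i(|w(\nu_1)|)\big].
\]
The intervals $(|w(\nu_2)|,|w(\nu_1)|)$ of different components are disjoint. By monotonicity, the total contribution of $a_i$ is at most $(\angle\lambda_i-\tau)_+$. With Jensen's inequality, we get
\[
\sum_k(\im S_k-\tau)_+\le\int_0^m(\angle w-\tau)_+\,d\nu\le\sum_i(\angle\lambda_i-\tau)_+.
\]
For $|\tau|\ge\pi/2$ the outer terms are equal, in view of 1). This proves 2).
\end{proof}

For $m=2$ the construction gives $e^{S_1}=(\sqrt{\lambda_1}+\sqrt{\lambda_2})^2$ and $e^{S_2}=\lambda_1\lambda_2e^{-S_1}$. For positive $\lambda_i$, the function $w(\nu)$ is known in free probability: it is the reciprocal of Voiculescu's $S$-transform at $-\nu/m$; see \cite{HM}. What matters here is its behavior for complex $\lambda_i$.

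\subsection{Triangular matrices with prescribed phases}

Let $\phi\in\R^m$ be ordered with spread less than $\pi$, and let $\theta\prec\phi$. Denote by $\mathcal T(\theta,\phi)$ the set of upper triangular sectorial matrices with diagonal $(e^{j\theta_1},\dots,e^{j\theta_m})$ and phases $\phi$. That this set is nonempty is essentially the converse of (P1), due to Horn and Steinberg \cite{HS}. To choose such matrices continuously in frequency, we also need it to be connected. The proof adapts the bordering proof of the Schur--Horn theorem \cite[Chapter 9]{MOA}.

We use the following elementary fact.
\begin{enumerate}
\item[(C)] If a compact metric space maps continuously onto a connected metric space, and all fibers are connected, then it is connected.
\end{enumerate}

\begin{lemma}\label{lem:tri}
The set $\mathcal T(\theta,\phi)$ is nonempty and connected. If $(\theta,\phi)$ ranges over a compact set of pairs as above, the triples $(\theta,\phi,C)$ with $C\in\mathcal T(\theta,\phi)$ form a compact set.
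\end{lemma}

\begin{proof}
Let $C=T^*\diag(e^{j\phi})T\in\mathcal T(\theta,\phi)$. Then $|\det T|=1$, and the $k$th column $T_k$ satisfies $1=|C_{kk}|\ge\cos\frac{\phi_1-\phi_m}2\,T_k^*T_k$. So $T$ stays in a compact set of nonsingular matrices, which proves the second claim.

We prove the first claim by induction, the case of size one being trivial. Put $\theta'=(\theta_1,\dots,\theta_{m-1})$, and let $\Psi$ be the set of $\psi\in\R^{m-1}$ that interlace $\phi$ and satisfy $\theta'\prec\psi$. This set is compact and convex. By the Schur--Horn theorem there is a Hermitian matrix with diagonal $\theta$ and eigenvalues $\phi$. The eigenvalues of its leading block of size $m-1$ give a point of $\Psi$. By induction and (C), the set
\[
\mathcal Y=\{(\psi,C'):\psi\in\Psi,\ C'\in\mathcal T(\theta',\psi)\}
\]
is nonempty and connected. By (P1) and (P2), taking the leading block and its phases maps $\mathcal T(\theta,\phi)$ continuously into $\mathcal Y$. It suffices to show that every fiber is nonempty and connected.

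Fix $(\psi,C')\in\mathcal Y$ and write $C'=T^*\diag(e^{j\psi})T$. Its triangular extensions are parametrized by $v\in\C^{m-1}$, and
\[
\begin{bmatrix}C'&T^*v\\0&e^{j\theta_m}\end{bmatrix}\quad\text{is congruent to}\quad
C_v=\begin{bmatrix}\diag(e^{j\psi})&v\\0&e^{j\theta_m}\end{bmatrix}.
\]
We claim that $C_v$ is sectorial with phases $\phi$ if and only if
\begin{equation}\label{eq:det}
\det\im(e^{-jt}C_v)=\prod_{k=1}^m\sin(\phi_k-t)\quad\text{for all real }t.
\end{equation}
Necessity follows from $|\det C_v|=1$. Conversely, take $t_0\in(\phi_1-\pi,\phi_m)$. Under \eqref{eq:det}, the matrix $\im(e^{-jt_0}C_v)$ has a positive definite leading block and a positive determinant, so it is positive definite. Hence $C_v$ is sectorial with phases in $(t_0,t_0+\pi)$. They are the zeros of \eqref{eq:det} in that interval, with multiplicity.

By a Schur complement, \eqref{eq:det} is equivalent to
\begin{equation}\label{eq:Q}
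Q(t):=\frac{\prod_{k=1}^m\sin(\phi_k-t)}{\prod_{k=1}^{m-1}\sin(\psi_k-t)}
=\sin(\theta_m-t)-\sum_{k=1}^{m-1}\frac{|v_k|^2}{4\sin(\psi_k-t)}.
\end{equation}
After common factors in $Q$ are cancelled, the remaining $\phi_k$ and $\psi_k$ interlace strictly. So the poles of $Q$ are simple. Counting negative factors shows that
\[
r_c:=-\lim_{t\to c}\sin(c-t)Q(t)\ge0
\]
for each distinct value $c$ among the $\psi_k$. The function $Q(t)-\sin(\theta_m-t)+\sum_cr_c/\sin(c-t)$ is entire and changes sign under $t\mapsto t+\pi$. It tends to zero as $|\im t|\to\infty$, because $\theta_m=\sum\phi_k-\sum\psi_k$. Hence it vanishes identically.

Thus \eqref{eq:Q} holds exactly when $\sum_{k:\psi_k=c}|v_k|^2=4r_c$ for every $c$. The fiber is a product of points and spheres in complex vector spaces, so it is nonempty and connected.
\end{proof}

\section{Bode Plots of Minimum-Phase MIMO Systems}

Let $\RH$ denote the real rational proper stable functions. Let $\M$ be the set of $G\in\RH^{m\times m}$ such that $G^{-1}\in\RH^{m\times m}$, the matrix $G(j\omega)$ is sectorial for all $\omega\in[0,\infty]$, and $\re G(0)>0$. The last condition only fixes a sign. As in \cite{CWKQ}, the phases start in $(-\pi/2,\pi/2)$ at $\omega=0$ and are continued continuously. The \emph{Bode plot} of $G$ is the pair
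\[
\ell_G(\omega)=\log\sigma(G(j\omega)),\qquad\phi_G(\omega)=\phi(G(j\omega)).
\]
For $0<\delta\le\pi$, let $\M(\delta)$ consist of those $G\in\M$ whose spread is less than $\delta$ at every frequency. Thus $\M(\pi)=\M$. The phases themselves may range over an arbitrarily long interval as the frequency varies.

A scalar factor $g$ adds $\log|g|$ to every gain curve and $\angle g$ to every phase curve. Integrators, roll-off and all-pass factors common to all channels can therefore be removed before our results are applied.

We call a continuous function $\phi:[0,\infty]\to\R^m$ a \emph{phase profile} if its values are ordered with spread less than $\pi$, and $\phi_k=-\phi_{m+1-k}$ at $\omega=0$ and $\omega=\infty$. For $G\in\M$, the function $\phi_G$ is a phase profile. Indeed, the phases of a real sectorial matrix are symmetric about a multiple of $\pi$. Their sum is a continuous argument of $\det G(j\omega)$. It starts at zero and returns to zero, since $\det G$ is stable and stably invertible.

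We identify the extended imaginary axis with the unit circle through $z=(1-s)/(1+s)$. Let $\mathcal A$ be the uniform closure of $\RH$. It consists of the functions that are analytic in $\C_+$, continuous up to the extended imaginary axis, and real for positive $s$. For a bounded measurable real function $u$ on $[0,\infty]$, extended evenly, let $\B u$ be its conjugate function. This is the odd function for which $u+j\B u$ lies in the Hardy space $H^2$ of the circle. The operator $\B$ is bounded on $L^2$ of the circle and commutes with Fej\'er means. If $u$ is Lipschitz on the circle, $\B u$ is given by Bode's integral \cite{Bode}:
\begin{equation}\label{eq:bode}
(\B u)(\omega)=\frac\pi2\int_{-\infty}^\infty\frac{d\,u(\omega e^t)}{dt}\,\kappa(t)\,dt,\qquad
\kappa(t)=\frac2{\pi^2}\log\coth\frac{|t|}2.
\end{equation}
The kernel $\kappa$ is a probability density.

We call $u:[0,\infty]\to\R^m$ \emph{regular} if $u(\omega)=\re f(j\omega)$ for some $f\in\mathcal A^m$. Then $(\B u)(\omega)=\im f(j\omega)$. The pair $(u_k,\B u_k)$ is the Bode plot of the minimum-phase SISO system $e^{f_k}$, which need not be rational.

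\begin{example}
A constant $2\times2$ rotation through $\beta\in(0,\pi/2)$ belongs to $\M$. Its log-gains vanish and its phases are $\pm\beta$. So the SISO identity $\B\ell_G=\phi_G$ fails, under any labeling of the curves. The majorization $\B\ell_G\prec\phi_G$ does hold in this example.
\end{example}

\section{Gain-Phase Theorem}

The first two lemmas of Section~2 lead to the following relation.

\begin{theorem}[MIMO gain-phase relation]\label{thm:main}
Let $G\in\M(\delta)$. There is a regular $u$ such that, for all $\omega\in[0,\infty]$,
\begin{equation}\label{eq:main}
(\B u)(\omega)\prec\phi_G(\omega)
\end{equation}
and
\begin{equation}\label{eq:tol}
\|u(\omega)-\ell_G(\omega)\|_\rms\le\sqrt2\,\delta,\qquad
\|u(\omega)-\ell_G(\omega)\|_\infty\le\frac{2\delta}\pi\log(5m).
\end{equation}
Moreover, the entries of $u(\omega)-\ell_G(\omega)$ sum to zero.
\end{theorem}

\begin{proof}
Let $\gamma(\omega)$ be the midpoint of the largest and smallest phases of $G(j\omega)$. It vanishes at $0$ and $\infty$, so its odd extension is continuous on the circle. By Fej\'er's theorem, $\gamma$ is a uniform limit of functions $\im h(j\omega)$ with $h\in\RH$. The maximal spread is less than $\delta$. We can thus choose $h$ so that, for $F=e^{-h}G$, all the sets $W(F(j\omega))$ lie in one compact convex subset of the open sector $\{|\angle z|<\delta/2\}$. For $s\in\C_+$, the number $x^*F(s)x$ is a Poisson average of its boundary values. Hence $W(F(s))$, and with it the spectrum of $F(s)$, lies in the same subset.

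Put $\alpha=\delta/\pi$. The principal powers $\lambda_i(F(s))^{1/\alpha}$ lie in $\C_+$, so we can define
\[
f_k(s)=h(s)+\alpha\,S_k\big(\lambda(F(s))^{1/\alpha}\big),\qquad k=1,\dots,m.
\]
By the symmetry of $S$, this does not depend on the numbering of the eigenvalues. It is continuous on the extended closed right half plane, and real for positive $s$. Outside a finite set the eigenvalues can be numbered analytically near each point, so $f_k$ is analytic there. The exceptional points are removable by continuity. Hence $f\in\mathcal A^m$.

Let $u(\omega)=\re f(j\omega)$. Part 2) of Lemma~\ref{lem:sort} and (P1) give
\[
\alpha\im S\big(\lambda(F)^{1/\alpha}\big)\prec(\angle\lambda(F))^\downarrow\prec\phi(F).
\]
Adding $\im h(j\omega)$ to all entries gives \eqref{eq:main}. Part 1) gives $\sum_ku_k=\log|\det G|$, which is the last claim.

Finally, $u-(\log|\lambda(G)|)^\downarrow=\alpha\Delta$, with $\Delta$ as in part 3). Adding the bounds of Lemma~\ref{lem:gap}, we obtain
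\[
\|u-\ell_G\|_\rms\le\Big(\frac{2.8}\pi+\frac12\Big)\delta<\sqrt2\,\delta,\qquad
\|u-\ell_G\|_\infty\le\frac\delta\pi\log(8em^2)<\frac{2\delta}\pi\log(5m).\qedhere
\]
\end{proof}

The theorem compares $G$ with the decoupled system $\diag(e^{f_1},\dots,e^{f_m})$. That system has the same determinant, its phases are majorized by those of $G$, and its $k$th channel follows the $k$th gain of $G$ within \eqref{eq:tol}. Within $\M$, coupling the channels can therefore improve on the SISO trade-off between gain and phase by only a bounded number of decibels. The bound tends to zero with the spread.

It is natural to ask whether the correction is needed. It is, and both bounds in \eqref{eq:tol} have the right order.

\begin{theorem}[Necessity of the tolerance]\label{thm:sharp}
Fix $m\ge2$ and $0<\delta\le\pi$, and let $|\cdot|_*$ be one of the two norms. Suppose that every $G\in\M(\delta)$ admits a regular $u$ satisfying \eqref{eq:main} and $|u-\ell_G|_*\le\varepsilon$ at all frequencies. Then
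\[
\varepsilon\ge\frac\delta9\quad\text{for }\|\cdot\|_\rms,\qquad
\varepsilon\ge\frac\delta{2\pi}\log\frac{m+1}2\quad\text{for }\|\cdot\|_\infty.
\]
\end{theorem}

\begin{proof}
Let $J$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. Put $\alpha=\delta/\pi$ and $p(z)=\big(\frac{1+z}{1-z}\big)^\alpha$, and define $p(\zeta J)$ by the Taylor series, which terminates. For $|\zeta|<1$ this is a Toeplitz matrix with symbol $p(\zeta z)$. Its numerical range consists of averages of the values of the symbol, so it lies in $\{|\angle z|<\delta/2\}$. By a diagonal unitary similarity, its singular values depend only on $|\zeta|$.

Let $b_n\in\RH$ be a Butterworth filter with $|b_n(j\omega)|=(1-\frac1n)(1+\omega^{2n})^{-1/2}$, and put $G_n=p(b_nJ)$. This matrix is stable with determinant one, so $G_n\in\M(\delta)$. As $n\to\infty$, the gain $\ell_{G_n}(\omega)$ converges boundedly to $v=\log\sigma(p(J))$ for $\omega<1$, and to $0$ for $\omega>1$.

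Let $u=\re f$ be the regular function associated with $G_n$. By \eqref{eq:main} and the maximum principle, $|\im f_k|\le\delta/2$ in $\C_+$. Apply Cauchy's theorem to $f(s)/(s-j)$ on the half annulus $\{s\in\C_+:r<|s-j|<1\}$ and take real parts. This gives
\[
\int_r^1[u(1-t)-u(1+t)]\frac{dt}t=\int_{-\pi/2}^{\pi/2}\im\big[f(j+e^{j\vartheta})-f(j+re^{j\vartheta})\big]\,d\vartheta.
\]
Each entry on the right has modulus at most $\pi\delta$. Replacing $u$ by $\ell_{G_n}$ and letting $n\to\infty$, we get $|v|_*\log(1/r)\le\pi\delta+2\varepsilon\log(1/r)$. Letting $r\to0$ gives $\varepsilon\ge|v|_*/2$.

For the maximum norm, test $p(J)$ on the vector of ones. This shows that $m\|p(J)\|$ is at least the coefficient of $z^{m-1}$ in
\[
\frac{p(z)}{(1-z)^2}=\frac{(1+z)^\alpha}{1-z}\,(1-z)^{-1-\alpha}.
\]
The numbers $\binom\alpha k$, $k\ge1$, alternate in sign and do not increase in modulus. So all coefficients of the first factor are at least one. Those of the second factor are positive. Comparing with $(1-z)^{-2-\alpha}$, we find
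\[
\|p(J)\|\ge\prod_{k=2}^m\Big(1+\frac\alpha k\Big)\ge\prod_{k=2}^m\Big(1+\frac1k\Big)^\alpha=\Big(\frac{m+1}2\Big)^\alpha.
\]

For the other norm, run the same argument on a direct sum of $\lfloor m/2\rfloor$ copies of the $2\times2$ example, with a further diagonal entry $1$ if $m$ is odd. Each limiting block $\left[\begin{smallmatrix}1&2\alpha\\0&1\end{smallmatrix}\right]$ has log-gains $\pm\operatorname{arsinh}\alpha$, and $\operatorname{arsinh}\alpha\ge0.88\alpha$ for $\alpha\le1$. Hence $\varepsilon\ge0.44\alpha\sqrt{2/3}>\delta/9$.
\end{proof}

\section{Converse Gain-Phase Theorem}

We now show that \eqref{eq:main} is the only restriction on a Bode plot, up to a bounded gain error. We first choose triangular matrices with the desired phases, continuously in frequency but without regard to causality. A spectral factorization then turns this path into a stable system. The first step uses a standard selection argument.

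\begin{lemma}\label{lem:select}
Let $O$ be a relatively open subset of $[0,\infty]\times\R^N$ whose fibers $O_\omega$ are nonempty and connected. Then there is a continuous function $x(\omega)\in O_\omega$ with any prescribed values in $O_0$ and $O_\infty$.
\end{lemma}

\begin{proof}
By compactness, $[0,\infty]$ can be divided into finitely many closed intervals, each admitting a constant selection. We may take the first and last constants to be the prescribed ones. At each junction, join the two constants by a path in the fiber, which is open and connected. The path is compact, so it lies in all nearby fibers. Traverse it over a sufficiently short frequency interval.
\end{proof}

The second step uses dynamic similarity scaling, a device familiar from $\mu$-synthesis and spectral interpolation \cite{BFT}.

\begin{lemma}\label{lem:real}
Let $C:[0,\infty]\to\C^{m\times m}$ be continuous and upper triangular, with $C(0)$ and $C(\infty)$ real. Suppose that $C_{kk}(\omega)=g_k(j\omega)$ with $g_k\in\mathcal A$. For every $\eta>0$ there is $G\in\RH^{m\times m}$ such that each $G(j\omega)$ is unitarily similar to a matrix within distance $\eta$ of $C(\omega)$.
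\end{lemma}

\begin{proof}
Let $J$ be as in the proof of Theorem~\ref{thm:sharp}, and let $b$ be the last standard basis vector. For $\zeta\in\C$, put
\[
\hat C=C(\omega)+\zeta J,\qquad K=\begin{bmatrix}b&\hat Cb&\cdots&\hat C^{m-1}b\end{bmatrix}.
\]
For each $\omega$, $\det K$ is a polynomial in $\zeta$ with leading term $\pm\zeta^{m(m-1)/2}$. A disc with finitely many points removed is connected. So Lemma~\ref{lem:select} gives a continuous $\zeta(\omega)$, real at $0$ and $\infty$, with $|\zeta|<\eta/2$ and $K$ nonsingular at every frequency.

The characteristic polynomial of $\hat C$ is $\prod_k(\lambda-g_k(j\omega))$. Let $A\in\mathcal A^{m\times m}$ be the companion matrix of $\prod_k(\lambda-g_k)$, with the coefficients in its last column. Then $\hat CK=KA(j\omega)$. Put $P=K^*K$. Since $KP^{-1/2}$ is unitary, $\hat C$ is unitarily similar to $P^{1/2}AP^{-1/2}$.

The matrix $P$ is real at $0$ and $\infty$. Setting $P(-\omega)=\overline{P(\omega)}$ therefore gives a continuous positive definite function on the circle. Its Fej\'er means $P_n$ are positive definite trigonometric polynomials with real coefficients, and they converge uniformly to $P$. By the spectral factorization theorem \cite{Youla}, $P_n(\omega)=D_n(j\omega)^*D_n(j\omega)$ with $D_n,D_n^{-1}\in\RH^{m\times m}$.

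Choose $A_n\in\RH^{m\times m}$ converging uniformly to $A$, and put $G_n=D_nA_nD_n^{-1}$. Then $G_n(j\omega)$ is unitarily similar to $P_n^{1/2}A_nP_n^{-1/2}$, which converges uniformly to $P^{1/2}AP^{-1/2}$. Take $G=G_n$ with $n$ large.
\end{proof}

\begin{theorem}[Converse gain-phase theorem]\label{thm:converse}
Let $\phi$ be a phase profile with spread less than $\delta\le\pi$ at every frequency. Let $u$ be regular, with $(\B u)(\omega)\prec\phi(\omega)$ for all $\omega$. For every $\eta>0$ there is $G\in\M(\delta)$ such that, at all frequencies,
\begin{equation}\label{eq:tol2}
\|\phi_G-\phi\|_\infty<\eta,\qquad
\|\ell_G-u^\downarrow\|_\rms\le\frac\delta2,\qquad
\|\ell_G-u^\downarrow\|_\infty\le\frac\delta\pi\log(4m).
\end{equation}
\end{theorem}

\begin{proof}
Write $f(j\omega)=u(\omega)+j\theta(\omega)$, with $f\in\mathcal A^m$ and $\theta=\B u$. Choose $\delta'<\delta$ larger than the maximal spread of $\phi$. Let $Z_\omega$ be the set of strictly upper triangular $N$ such that
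\[
\diag(e^{j\theta(\omega)})+N\in\mathcal T(\theta(\omega),\phi(\omega)).
\]
By Lemma~\ref{lem:tri}, these sets are nonempty and connected, and their graph is compact. By (C), their union over any frequency interval is connected.

Both $Z_0$ and $Z_\infty$ contain real matrices. Indeed, at these frequencies $\theta=0$ and $\phi$ is symmetric. The block $\left[\begin{smallmatrix}1&2\sin\beta\\0&1\end{smallmatrix}\right]$ has phases $\pm\beta$ for $0\le\beta<\pi/2$, so we can take a direct sum of such blocks, with a further entry $1$ if $m$ is odd.

For $\rho>0$, let $O_\omega$ be the open $\rho$-neighborhood, among strictly upper triangular matrices, of the union of the $Z_{\omega'}$ with $|\arctan\omega'-\arctan\omega|<\rho$. Lemma~\ref{lem:select} gives a continuous $N(\omega)\in O_\omega$ that is real at $0$ and $\infty$. Put $R=\diag(e^{j\theta})+N$. By compactness, for small $\rho$ all the matrices $R(\omega)$ are sectorial, and their phases tend to $\phi(\omega)$ uniformly as $\rho\to0$. Fix $\rho$ so that the phase error is less than $\eta/2$ and the spread is less than $\delta'$.

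The matrix
\[
C=\diag(e^{u/2})\,R\,\diag(e^{u/2})
\]
has the same phases as $R$. It is upper triangular with diagonal $e^{f(j\omega)}$, and is real at $0$ and $\infty$. By Lemma~\ref{lem:gap}, $\log\sigma(C)$ satisfies the two gain bounds in \eqref{eq:tol2}, with $\delta'$ in place of $\delta$.

Apply Lemma~\ref{lem:real} to $C$ with a sufficiently small error. Gains and phases are invariant under unitary similarity. So the resulting $G$ is sectorial at every frequency, has spread less than $\delta$, and has a continuous branch of phases for which \eqref{eq:tol2} holds. This branch starts in $(-\pi/2,\pi/2)$, so $\re G(0)>0$. Finally, $\det G$ is uniformly close to $\exp\sum_kf_k$ on the imaginary axis, and hence in $\C_+$. The latter function is bounded away from zero, so $G^{-1}\in\RH^{m\times m}$.
\end{proof}

The two directions combine to solve the problem of matching a prescribed Bode plot, up to the tolerances. Let $\phi$ be a phase profile with spread less than $\delta$, and let $\ell:[0,\infty]\to\R^m$ be continuous with ordered values. For either norm $|\cdot|_*$, define
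\begin{align*}
D&=\inf\Big\{\limsup_{n\to\infty}\,\sup_\omega|\ell_{G_n}-\ell|_*:\ G_n\in\M,\ \phi_{G_n}\to\phi\text{ uniformly}\Big\},\\
d&=\inf\Big\{\operatorname*{ess\,sup}_\omega|u-\ell|_*:\ u\text{ bounded and measurable},\ \B u\prec\phi\text{ a.e.}\Big\},
\end{align*}
with $\inf\emptyset=\infty$. The number $D$ is the least gain error achievable by MIMO systems with the prescribed phases. The number $d$ is the value of a convex program in $m$ scalar functions.

\begin{corollary}\label{cor:convex}
Let $\varepsilon_1$ and $\varepsilon_2$ be the gain bounds for $|\cdot|_*$ in \eqref{eq:tol} and \eqref{eq:tol2}. Then $d\le D+\varepsilon_1$ and $D\le d+\varepsilon_2$.
\end{corollary}

\begin{proof}
Take a sequence $G_n$ as in the definition of $D$, with finite upper limit $c$. For large $n$ we have $G_n\in\M(\delta)$, and Theorem~\ref{thm:main} gives uniformly bounded functions $u_n$. A subsequence converges weakly in $L^2$ of the circle to some $u$, and $\B u_n\to\B u$ weakly along it. The linear inequalities \eqref{eq:maj} and the norm bounds pass to the limit. Hence $d\le c+\varepsilon_1$.

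Conversely, let $u$ be feasible for $d$, with error $c$. Extend $\ell$ evenly, and extend $\phi$ by $\phi(-\omega)=(-\phi(\omega))^\downarrow$. Both are continuous on the circle, and $\B u\prec\phi$ a.e.\ there. The Fej\'er means $u_n$ of $u$ are regular. The Fej\'er means $\phi^{(n)}$ of $\phi$ are phase profiles with spread less than $\delta$, and they converge uniformly to $\phi$. By averaging, $\B u_n\prec\phi^{(n)}$ and $|u_n-\ell|_*\le c+o(1)$ uniformly. Since $\ell$ is ordered, $|u_n^\downarrow-\ell|_*\le|u_n-\ell|_*$. Theorem~\ref{thm:converse} with $\eta=1/n$ now gives $D\le c+\varepsilon_2$.
\end{proof}

\section{Slope Interpretation of MIMO Phases}

In practice, Bode's relation is used as a rule about slopes: a sustained roll-off of $20$ dB/decade goes with $90^\circ$ of lag. We derive the MIMO form of this rule, first for a finite band and then for asymptotic plots.

For $0<a<b$, define the smoothed gains and the mean phases by
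\begin{align*}
\tilde\ell_G(a)&=\frac2\pi\int_0^\infty\frac a{a^2+\omega^2}\,\ell_G(\omega)\,d\omega,\\
\tilde\phi_G(a,b)&=\frac1{\log(b/a)}\int_0^\infty\Big(\frac\omega{\omega^2+a^2}-\frac\omega{\omega^2+b^2}\Big)\phi_G(\omega)\,d\omega.
\end{align*}
Both are averages against probability densities.

\begin{corollary}\label{cor:band}
Let $G\in\M(\delta)$ and $0<a<b$. There is $r\in\R^m$, with $\|r\|_\rms\le2\sqrt2\,\delta$ and $\|r\|_\infty\le\frac{4\delta}\pi\log(5m)$, such that
\[
\frac\pi2\cdot\frac{\tilde\ell_G(b)-\tilde\ell_G(a)+r}{\log(b/a)}\prec\tilde\phi_G(a,b).
\]
\end{corollary}

\begin{proof}
Let $u=\re f$ be given by Theorem~\ref{thm:main}. The Poisson formula and its conjugate give
\[
f(a)=\frac2\pi\int_0^\infty\frac{a\,u(\omega)}{a^2+\omega^2}\,d\omega,\qquad
f(b)-f(a)=\frac2\pi\int_0^\infty\Big(\frac\omega{\omega^2+a^2}-\frac\omega{\omega^2+b^2}\Big)(\B u)(\omega)\,d\omega.
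\]
By the first identity, $f(a)-\tilde\ell_G(a)$ obeys the bounds in \eqref{eq:tol}, and likewise at $b$. Average \eqref{eq:main} using the second identity.
\end{proof}

For instance, suppose that all phases stay above $-\pi+\mu$. Then each of the $m$ smoothed log-gains falls by at most $(2-2\mu/\pi)\log(b/a)+\frac{4\delta}\pi\log(5m)$ between $a$ and $b$. The classical limit on roll-off thus applies to every singular value, including the intermediate ones.

The remainder does not grow with the width of the band, so it disappears when the frequency axis is stretched. Call a pair of functions $\ell,\psi:\R\to\R^m$ an \emph{asymptotic Bode plot} if there are $G_n\in\M$ such that
\[
\frac1n\,\ell_{G_n}(e^{nx})\to\ell(x)\ \text{ uniformly},\qquad
\phi_{G_n}(e^{nx})\to\psi(x)\ \text{ boundedly a.e.}
\]
This scaling preserves slopes and phases. Straight-line sketches correspond to piecewise linear $\ell$ and piecewise constant $\psi$.

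\begin{theorem}[MIMO slope rule]\label{thm:slope}
Let $\ell$ be Lipschitz and $\psi$ be bounded and measurable, both with ordered values. Suppose that $\ell'$ and $\psi$ vanish outside a compact interval, and that $\sup(\psi_1-\psi_m)<\pi$. Then $(\ell,\psi)$ is an asymptotic Bode plot if and only if
\begin{equation}\label{eq:slope}
\frac\pi2\,\ell'(x)\prec\psi(x)\quad\text{for almost every }x.
\end{equation}
\end{theorem}

\begin{proof}
For necessity, fix $x_1<x_2$ and apply Corollary~\ref{cor:band} to $G_n$, with $\delta=\pi$, $a=e^{nx_1}$ and $b=e^{nx_2}$. We have
\[
\frac1n\tilde\ell_{G_n}(e^{nx_i})=\int_\R\frac{\ell_{G_n}(e^{nx_i+t})}n\,\frac{dt}{\pi\cosh t}\to\ell(x_i),
\]
and
\[
(x_2-x_1)\tilde\phi_{G_n}(a,b)=\int_\R\Big(\frac1{1+e^{2n(x_1-x)}}-\frac1{1+e^{2n(x_2-x)}}\Big)\phi_{G_n}(e^{nx})\,dx\to\int_{x_1}^{x_2}\psi\,dx.
\]
The remainder divided by $n$ tends to zero. Hence $\frac\pi2(\ell(x_2)-\ell(x_1))\prec\int_{x_1}^{x_2}\psi\,dx$, and Lebesgue's differentiation theorem gives \eqref{eq:slope}.

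For sufficiency, define
\[
u_n(e^{nx})=n\,\ell(x),\qquad\phi^{(n)}(e^{nx})=\int_\R\psi(x+t/n)\,\kappa(t)\,dt.
\]
The function $u_n$ is constant near $0$ and $\infty$ and Lipschitz on the circle, so it is regular. The function $\phi^{(n)}$ is continuous, tends to zero at $0$ and $\infty$, and is a phase profile. By \eqref{eq:bode}, averaging \eqref{eq:slope} gives $\B u_n\prec\phi^{(n)}$. Theorem~\ref{thm:converse} provides $G_n\in\M$ with
\[
\|\phi_{G_n}-\phi^{(n)}\|_\infty<1/n,\qquad\|\ell_{G_n}-u_n\|_\infty\le\log(4m)
\]
at all frequencies. Finally, $\kappa$ is even, integrable and decreasing in $|t|$, so $\phi^{(n)}(e^{nx})\to\psi(x)$ boundedly at the Lebesgue points of $\psi$.
\end{proof}

\begin{example}
Suppose that an asymptotic plot of a $3\times3$ system has phases $-45^\circ$, $-90^\circ$ and $-135^\circ$ on an interval. Condition \eqref{eq:slope} says that its vector of gain slopes there, in dB/decade, lies in the hexagon whose vertices are the permutations of $(-10,-20,-30)$. The determinant alone only shows that the slopes sum to $-60$.
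\end{example}

\section{Conclusion}

We have obtained a gain-phase relation for stable, stably invertible, frequency-wise sectorial systems of any size. Bode's identity becomes a majorization. It holds after a correction of the gains whose root mean square size is of the order of the phase spread, and it is sufficient for realizability within tolerances of the same order. For asymptotic plots it is exact.

Several questions remain. At a finite frequency scale we describe the attainable plots only up to the stated tolerances, and the absolute constants in Theorems~\ref{thm:main} and~\ref{thm:sharp} do not match. Our construction gives no bound on the order of the realizing system. Right half plane zeros, and poles and zeros on the imaginary axis, are covered only when they come from a common scalar factor.

\begin{thebibliography}{99}\small

\bibitem{AG} B. D. O. Anderson and M. Green, \emph{Hilbert transform and gain/phase error bounds for rational functions}, IEEE Trans. Circuits Syst., 35 (1988).

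\bibitem{BFT} H. Bercovici, C. Foias, and A. Tannenbaum, \emph{A spectral commutant lifting theorem}, Trans. Amer. Math. Soc., 325 (1991).

\bibitem{Bhatia} R. Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem{Bode} H. W. Bode, \emph{Network Analysis and Feedback Amplifier Design}, Van Nostrand, 1945.

\bibitem{BD} S. Boyd and C. A. Desoer, \emph{Subharmonic functions and performance bounds on linear time-invariant feedback systems}, IMA J. Math. Control Inform., 2 (1985).

\bibitem{JChen} J. Chen, \emph{Multivariable gain-phase and sensitivity integral relations and design tradeoffs}, IEEE Trans. Automat. Control, 43 (1998).

\bibitem{CWKQ} W. Chen, D. Wang, S. Z. Khong, and L. Qiu, \emph{A phase theory of MIMO LTI systems}, arXiv:2105.03630, 2021.

\bibitem{DaS} E. B. Davies and B. Simon, \emph{Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle}, J. Approx. Theory, 141 (2006); arXiv:math/0603098.

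\bibitem{DS} J. C. Doyle and G. Stein, \emph{Multivariable feedback design: Concepts for a classical/modern synthesis}, IEEE Trans. Automat. Control, 26 (1981).

\bibitem{FL} J. S. Freudenberg and D. P. Looze, \emph{Frequency Domain Properties of Scalar and Multivariable Feedback Systems}, Springer, 1988.

\bibitem{HM} U. Haagerup and S. M\"oller, \emph{The law of large numbers for the free multiplicative convolution}, in Operator Algebra and Dynamics, Springer, 2013.

\bibitem{HS} A. Horn and R. Steinberg, \emph{Eigenvalues of the unitary part of a matrix}, Pacific J. Math., 9 (1959), pp.~541--550.

\bibitem{Kahan} W. Kahan, \emph{Spectra of nearly Hermitian matrices}, Proc. Amer. Math. Soc., 48 (1975).

\bibitem{Kato} T. Kato, \emph{Some mapping theorems for the numerical range}, Proc. Japan Acad., 41 (1965).

\bibitem{MOA} A. W. Marshall, I. Olkin, and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.

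\bibitem{Mathias} R. Mathias, \emph{The Hadamard operator norm of a circulant and applications}, SIAM J. Matrix Anal. Appl., 14 (1993).

\bibitem{Ringh} A. Ringh, X. Mao, W. Chen, L. Qiu, and S. Z. Khong, \emph{Gain-type and phase-type multipliers for feedback robustness}, IEEE Trans. Automat. Control, 71 (2026).

\bibitem{WCKQ} D. Wang, W. Chen, S. Z. Khong, and L. Qiu, \emph{On the phases of a complex matrix}, Linear Algebra Appl., 593 (2020); arXiv:1904.07211.

\bibitem{Youla} D. C. Youla, \emph{On the factorization of rational matrices}, IRE Trans. Inform. Theory, 7 (1961).

\bibitem{Phantom} D. Zhang, X. Yang, A. Ringh, and L. Qiu, \emph{The phantom of Davis-Wielandt shell: A unified perspective for graphical stability analysis of MIMO LTI systems}, arXiv:2507.19918, 2025.

\bibitem{ZCQ} D. Zhao, W. Chen, and L. Qiu, \emph{When small gain meets small phase}, arXiv:2201.06041, 2022.

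\end{thebibliography}
\end{document}
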